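\documentclass[12pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\mle}{{\hat\theta}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Second-Order Cost of Differential Privacy\\ for Point Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
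\maketitle

\begin{abstract}
Smith (2008) showed that an $\eps$-differentially private estimator can match the mean squared error of the maximum likelihood estimator up to a factor $1+O(n^{-1/5}\eps^{-6/5})$. We determine how much error privacy really adds, for regular models of any fixed dimension and all bounded $\eps$ with $n\eps^2\to\infty$.

The added error has order $(n\eps)^{-2}$ times the expected largest squared influence among $n\eps^2$ observations. When the rescaled influences have a limit set, as in the usual textbook models, we find the exact constant and give an estimator that attains it. For instance, for a bounded Gaussian mean and $\eps\to0$, the private minimax risk is $1/n+(16+o(1))\ln(n\eps^2)/(n\eps)^2$.
\end{abstract}

\section{Introduction}

An analyst who fits a parametric model to confidential records wants to know what protecting those records will cost. In large samples the first-order answer is ``nothing'': a private estimator can have the same limiting distribution as the maximum likelihood estimator (MLE). That answer does not distinguish between the many private estimators with this property. Nor does it say how many more records are needed to make up for privacy. Both questions concern the next term of the risk, which Hodges and Lehmann \cite{HL70} used to define the deficiency of an estimator. This paper computes that term for differential privacy \cite{DMNS06}.

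\paragraph{Differential Privacy and Efficiency}
Smith \cite{Smith08} averaged bias-corrected MLEs over blocks of the data and added Laplace noise. His estimator has relative excess risk $O(n^{-1/5}\eps^{-6/5})$, so it is efficient when $\eps\gg n^{-1/6}$. He later widened both the range of $\eps$ and the class of statistics \cite{Smith11}. A related line of work connects privacy to robust statistics and bounded influence \cite{DL09,CH12,ABL23}.

It is now understood that the threshold for efficiency is $\eps\approx n^{-1/2}$. McMillan, Smith and Ullman \cite{MSU22} found the local minimax rates of one-parameter exponential families up to constant factors. Under weaker notions of privacy, Asiaee and Pal \cite{AP26} prove efficiency for exponential families, and Chen, Cho and Awan \cite{CCA26} derive the limit law, at scale $1/(n\eps)$, of the error that the exponential mechanism adds to a strongly convex M-estimator. For Gaussian means, Karwa and Vadhan \cite{KV18} and Chen, Ding, Majid and McKelvie \cite{CDMM26} attain the optimal leading term plus an error $\tilde O(p/(n\eps))$, the latter in every dimension $p$. The standard lower bounds \cite{BD14,CWZ21} control the total risk up to a constant factor. They therefore say nothing about the excess over the MLE once $n\eps^2\to\infty$.

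Exact constants are known for releasing a bounded sum. Geometric noise is optimal for counts \cite{GRS12}. Geng and Viswanath \cite{GV12} showed that the best additive noise for a real query has a staircase density; see also \cite{KSW23}. These results do not cover the MLE, which is in general nonlinear and has large global sensitivity.

\paragraph{Our Contribution}
Let $\psi_\theta$ be the influence function of the MLE and let $m=\lceil n\eps^2\rceil$. In every regular model we show that the excess risk due to privacy has order
\[
\frac{\E_\theta\max_{i\le m}|\psi_\theta(X_i)|^2}{(n\eps)^2}.
\]
The relative excess is thus $(n\eps^2)^{-1+o(1)}$, in place of $(n\eps^6)^{-1/5}$.

Our main result gives the constant. Suppose that the points $\psi_\theta(X_1),\dots,\psi_\theta(X_m)$, suitably rescaled, fill out a limit set. Then the excess risk is asymptotically the variance of the best additive noise for averaging $n$ points from that set, taken at its original scale. No private estimator, additive or not, does better. For a Cauchy location parameter and $\eps=1$, privacy costs the equivalent of about $15.3$ observations as $n\to\infty$. For a Gaussian mean it costs about $15.3\ln n$ observations, so a logarithmic factor in the upper bounds quoted above is unavoidable. To our knowledge, neither the order nor the constant was known for general regular models, or even for the Gaussian mean.

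The results are asymptotic, the dimension is fixed, and the scores are assumed to have all moments. We make no claim about running time.

\section{Definitions}

Let $f(x;t)$, $x\in D$, be the density of a distribution $P_t$, where $t$ ranges over a compact convex set $\Omega\subset\re^p$. The true parameter $\theta$ lies in a compact set $\Theta\subset\operatorname{int}\Omega$ with nonempty interior. The data $X=(X_1,\dots,X_n)$ are i.i.d.\ from $P_\theta$, and $\Pn h=\frac1n\sum_ih(X_i)$. We write $\partial$ for differentiation in $t$. The score, Fisher information and influence function are
\[
s_t=\partial\ln f(\cdot;t),\qquad I(t)=\E_t s_ts_t^\top,\qquad \psi_t=I(t)^{-1}s_t .
\]
The Euclidean norm is $|\cdot|$, its closed unit ball is $\ball$, and $K^\eta=K+\eta\ball$. For a random vector, $\Var Y=\E|Y-\E Y|^2$.

\begin{definition}
The model is \emph{regular} if the following hold on an open set containing $\Omega$.
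\begin{itemize}
\item[(R1)] $f>0$, and $\ln f(x;t)$ is $C^5$ in $t$. Its derivatives of orders $1$ to $5$ are bounded by a function $H(x)\ge1$ with $\sup_t\E_tH^q<\infty$ for every $q$.
\item[(R2)] The map $t\mapsto P_t$ is injective and $I(t)$ is nonsingular.
\end{itemize}
\end{definition}

Under (R1), Fubini's theorem and uniform integrability allow us to differentiate $\E_th_t$ under the integral sign whenever $h_t$ and its derivatives are bounded by powers of $H$. In particular, $\psi_t$ and its first four derivatives are bounded by $CH$. Also $\E_t\psi_t=0$ and $\E_t\partial\psi_t=-\mathrm{Id}$.

Throughout, the model is regular and $\eps=\eps_n$ is a sequence with
\[
\sup_n\eps<\infty\qquad\text{and}\qquad m=\lceil n\eps^2\rceil\to\infty .
\]
This includes constant $\eps$. Constants $c,C>0$ do not depend on $n$ or $\theta$, and $m^{o(1)}$ stands for a quantity that is $O(m^\zeta)$ for every $\zeta>0$. We write $Y=O_*(y_n)$ if $\|Y\|_q=O(y_n)$ for every $q<\infty$, uniformly in $\theta\in\Theta$, and define $o_*$ likewise. By H\"older's inequality such bounds can be multiplied. We often use the Marcinkiewicz--Zygmund inequality $\|(\Pn-P_\theta)h\|_q\le C_qn^{-1/2}\|h(X_1)\|_q$, valid for $q\ge2$.

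\paragraph{Differential Privacy}

\begin{definition}[\cite{DMNS06}]
A randomized estimator $T$ is \emph{$\eps$-differentially private} if $\Pr(T(x)\in F)\le e^\eps\Pr(T(x')\in F)$ for every Borel set $F$ and all $x,x'\in D^n$ that differ in one entry.
\end{definition}

We use two standard consequences. Inputs that differ in $k$ entries satisfy the same inequality with $e^{k\eps}$. If private algorithms are run in sequence, each seeing the earlier outputs, then their privacy parameters add.

\paragraph{The MLE and Excess Risk}
Let $\mle$ be a measurable maximizer of the likelihood over $\Omega$, and let $J_T(\theta)=\E_\theta|T-\theta|^2$. A constant estimator is private and has zero risk at one point, so lower bounds must average over $\theta$. A \emph{smooth prior} is a $C^1$ probability density $\pi$ on $\re^p$, supported in $\Theta$, with $\int|\nabla\pi|^2/\pi<\infty$. Its support may be arbitrarily small. The Bayes cost of privacy is
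\[
\Gap_n(\pi)=\inf_{T\ \eps\text{-diff.\ private}}\int J_T\,d\pi\;-\;\inf_{T}\int J_T\,d\pi .
\]

We need the following classical facts about the MLE and the Fisher scoring map $\Phi(t)=t+\Pn\psi_t$.

\begin{lemma}\label{lem:mle}
Let $\bar\psi=\Pn\psi_\theta$ and $A=\Phi'(\mle)$. Then $\bar\psi$, $\Phi'(\theta)$ and $A$ are $O_*(n^{-1/2})$, and $\mle-\theta=\bar\psi+O_*(1/n)$. Moreover, simultaneously for all $t\in\Omega$,
\begin{equation}\label{eq:scoring}
\Phi(t)-\mle=A(t-\mle)+O_*(1)\,|t-\mle|^2+O_*(n^{-2}).
\end{equation}
\end{lemma}

\begin{proof}
We have $\E_\theta\ln\frac{f(X_1;\theta)}{f(X_1;t)}\ge c|t-\theta|^2$. This follows from (R2), using Taylor's theorem near the diagonal and compactness away from it. The likelihood at $\mle$ is at least that at $\theta$, so $c|\mle-\theta|\le\sup_t|(\Pn-P_\theta)s_t|$. For $q>p$, Sobolev's inequality bounds the $q$th power of this supremum by
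\[
C\int_\Omega\big(|(\Pn-P_\theta)s_t|^q+|(\Pn-P_\theta)\partial s_t|^q\big)\,dt .
\]
Hence $\mle-\theta=O_*(n^{-1/2})$. In particular, outside an event of probability $O(n^{-q})$ for every $q$, the MLE is interior and $\Phi(\mle)=\mle$.

Both $\bar\psi$ and $\Phi'(\theta)$ are centered averages, and $\sup_t|\Phi''(t)|\le C\Pn H=O_*(1)$. This gives the bound on $A$, and Taylor's theorem gives \eqref{eq:scoring}. Taking $t=\theta$ in \eqref{eq:scoring} gives the expansion of $\mle$.
\end{proof}

\paragraph{Optimal Additive Noise}
Let $K\subset\re^p$ be nonempty, compact and symmetric. A law $\nu$ on $\re^p$ is \emph{$\eps$-private for $K$} if $\nu(F)\le e^\eps\nu(F+z)$ for all $z\in K$ and Borel $F$. Adding such noise makes a statistic $\eps$-differentially private if changing one entry always moves it by an element of $K$. An example, for $K\subseteq R\ball$, is $\Lap(R/\eps)$, where $\Lap(\lambda)$ has density proportional to $e^{-|u|/\lambda}$. Define
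\[
V_\eps(K)=\inf\Big\{\int|u|^2\,d\nu(u):\ \nu\text{ is $\eps$-private for }K\Big\}.
\]
This is the value of a linear program, and $V_\eps(cK)=c^2V_\eps(K)$. Geng and Viswanath \cite{GV12} solved the program for an interval:
\begin{equation}\label{eq:stair}
V_\eps:=V_\eps([-1,1])=\frac{e^{-\eps}+\big(e^{-\eps}(1+e^{-\eps})/2\big)^{2/3}}{(1-e^{-\eps})^2}.
\end{equation}
Thus $V_1\approx1.918$, and $V_\eps\sim2/\eps^2$ as $\eps\to0$. We use \eqref{eq:stair} only in examples.

To treat constant and vanishing $\eps$ together, we rescale. For $\tau>0$ let $\cN(\tau,K)$ be the set of laws that are $\tau$-private for $\tau K$, and let $\cN(0,K)=\bigcap_{\alpha>0}\cN(\alpha,K)$. Let $v(\tau,K)$ be the infimum of the second moment over $\cN(\tau,K)$. Then $v(\eps,K)=\eps^2V_\eps(K)$.

\begin{lemma}\label{lem:noise}
The infimum $v(\tau,K)$ is attained, and it is positive unless $K=\{0\}$. It is jointly continuous in $\tau\ge0$ and in $K$, for the Hausdorff metric. Also $v(0,\ball)=p(p+1)$.
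\end{lemma}

\begin{proof}
Choose $R$ with $K\subseteq R\ball$. Then $\Lap(R)\in\cN(\tau,K)$, so $v$ is locally bounded. In this proof $\alpha$ denotes $\tau$ if $\tau>0$, and an arbitrary positive number if $\tau=0$.

Let $(\tau_j,K_j)\to(\tau,K)$, and let $\nu_j\in\cN(\tau_j,K_j)$ have bounded second moments. Pass to a weak limit $\nu$. Iterating the defining inequality shows that $\cN(\tau_j,K_j)\subseteq\cN(k\tau_j,K_j)$ for integers $k\ge1$. So $\nu_j\in\cN(\alpha_j,K_j)$ for some $\alpha_j\to\alpha$. Testing against bounded nonnegative Lipschitz functions gives $\nu\in\cN(\alpha,K)$, and hence $\nu\in\cN(\tau,K)$. This proves lower semicontinuity and attainment. Positivity follows because a point mass is not private when $K\ne\{0\}$.

For upper semicontinuity, convolve an optimal law with $\Lap(h)$. For small $h$, the second moment changes by as little as we wish. The resulting density $\rho$ has a Lipschitz logarithm, and a shift by $\alpha z$, with $z\in K$, changes $\ln\rho$ by at most $\alpha$. Let
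\[
\rho_\lambda(u)\propto\rho(u)^{1-\lambda}e^{-\lambda|u|/(2R)} .
\]
The right side is at most $\rho(u)+e^{-|u|/(2R)}$, so the second moment of $\rho_\lambda$ tends to that of $\rho$ as $\lambda\to0$. Fix a small $\lambda>0$, and let $L$ be the Lipschitz constant of $\ln\rho_\lambda$. A shift by $\alpha z+y$ changes $\ln\rho_\lambda$ by at most $(1-\lambda/2)\alpha+L|y|$. If $\tau>0$, this shows that $\rho_\lambda\in\cN(\tau',K')$ for all $(\tau',K')$ near $(\tau,K)$. If $\tau=0$, it shows that $\rho_\lambda\in\cN(0,K')\subseteq\cN(\tau',K')$ whenever $K'\subseteq K^{\lambda/(2L)}$.

The last claim is known \cite{KHP15}. For $\tau=0$ and $K=\ball$, the smoothed density $\rho$ has a $1$-Lipschitz logarithm. On each ray from the origin, its ratio to $e^{-|u|}$ is therefore nondecreasing. So $|u|$ stochastically dominates the Gamma$(p,1)$ law, whose second moment is $p(p+1)$. Equality holds for $\Lap(1)$.
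\end{proof}

\paragraph{Extreme Influences}
The size of the most influential of $m$ observations is
\[
M_\theta=\Big(\E_\theta\max_{i\le m}|\psi_\theta(X_i)|^2\Big)^{1/2}.
\]
For i.i.d.\ $Y_i$ we have $\|\max_{i\le m}|Y_i|\|_q\le m^{1/q}\|Y_1\|_q$. Hence $c\le M_\theta\le m^{o(1)}$. For exact constants we also need the shape of the cloud of influences. The next definition is a version of the limit sets studied in extreme value theory \cite{KR91}.

\begin{definition}\label{def:limit}
The model has \emph{limit sets} $S_t$ at scale $a=a(m)\ge1$ if the $S_t$, $t\in\Omega$, are compact sets with at least two points, vary continuously with $t$, and satisfy the following for every $\eta>0$ as $m\to\infty$.
\begin{itemize}
\item[(L1)] $m\,P_t(|\psi_t/a-y|<\eta)\to\infty$ for all $t$ and all $y\in S_t$.
\item[(L2)] $\sup_t m\E_t\big[(1+|\psi_t|^2/a^2)\,\one\{\dist(\psi_t/a,S_t)\ge\eta\}\big]\to0$.
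\item[(L3)] Either $a\equiv1$, or every $S_t$ is star-shaped about the origin.
\end{itemize}
We then write $K_t=S_t-S_t$.
\end{definition}

If the support of $\psi_t(X_1)$ is compact and varies continuously with $t$, then it is a limit set with $a\equiv1$. Unbounded examples appear below.

\section{A Private, Second-Order Efficient Estimator}

Our main result is the following.

\begin{theorem}\label{thm:exact}
Consider a regular model with limit sets, and put
\[
\Pi_n(\theta)=\frac{a(m)^2\,V_\eps(K_\theta)}{n^2}.
\]
\begin{itemize}
\item[(a)] There is an $\eps$-differentially private estimator $T^*$ such that, uniformly on $\Theta$,
\[
J_{T^*}(\theta)=J_\mle(\theta)+(1+o(1))\,\Pi_n(\theta)
\quad\text{and}\quad|\E_\theta(T^*-\mle)|^2=o(\Pi_n(\theta)).
\]
\item[(b)] Let $\pi$ be a smooth prior and $T$ any $\eps$-differentially private estimator. Suppose that $a(m)/\eps\to\infty$, or that $\int|\E_\theta(T-\mle)|^2d\pi=o(\int\Pi_n\,d\pi)$. Then
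\[
\int(J_T-J_\mle)\,d\pi\ge(1-o(1))\int\Pi_n\,d\pi .
\]
\item[(c)] For every smooth prior, $\Gap_n(\pi)=(1+o(1))\int\Pi_n\,d\pi$.
\end{itemize}
\end{theorem}

The condition on the bias in (b) matters only when $\Pi_n$ has order $n^{-2}$. In that case, shrinking the MLE toward the prior changes its risk by the same order, with or without privacy. Part (c) takes this into account and has no side condition. Without limit sets, we still obtain the exact order.

\begin{theorem}\label{thm:order}
In every regular model there is an $\eps$-differentially private estimator $T^*$ with $|J_{T^*}(\theta)-J_\mle(\theta)|\le CM_\theta^2/(n\eps)^2$ on $\Theta$. For every smooth prior and all large $n$,
\[
c\int\frac{M_\theta^2}{(n\eps)^2}\,d\pi\ \le\ \Gap_n(\pi)\ \le\ C\int\frac{M_\theta^2}{(n\eps)^2}\,d\pi .
\]
\end{theorem}

Here are some instances of Theorem~\ref{thm:exact}, with $V_\eps$ as in \eqref{eq:stair}.
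\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
Model & $a(m)$ & $S_\theta$ & $n^2\,\Pi_n(\theta)$\\\hline
Cauchy, location $\theta$ & $1$ & $[-2,2]$ & $16\,V_\eps$\\
$N(\theta,\mathrm{Id}_p)$ & $\sqrt{2\ln m}$ & $\ball$ & $8\,V_\eps(\ball)\ln m$\\
Poisson, mean $\theta$ & $\ln m/\ln\ln m$ & $[0,1]$ & $V_\eps\,(\ln m/\ln\ln m)^2$\\
Exponential, mean $\theta$ & $\ln m$ & $[0,\theta]$ & $\theta^2V_\eps\ln^2m$
\end{tabular}
\end{center}
In the first row $\psi_\theta(x)=4(x-\theta)/(1+(x-\theta)^2)$. In the others $\psi_\theta(x)=x-\theta$, and the density or mass of $\psi_\theta/a$ at $y$ is $m^{-|y|^2+o(1)}$, $m^{-y+o(1)}$ and $m^{-y/\theta+o(1)}$ respectively, with $y\ge0$ in the last two cases. This gives (L1), and the corresponding tail bounds give (L2).

In the Gaussian model $J_\mle=p/n+o(n^{-2})$ on $\Theta$. So parts (a) and (b) determine the minimax risk:
\[
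\inf_{T\ \eps\text{-diff.\ private}}\ \sup_{\theta\in\Theta}J_T(\theta)=\frac pn+(8+o(1))\frac{V_\eps(\ball)\ln(n\eps^2)}{n^2}.
\]
By Lemma~\ref{lem:noise}, $V_\eps(\ball)\sim p(p+1)/\eps^2$ when $\eps\to0$.

\medskip
This section proves the upper bounds on $J_{T^*}$, and Section~\ref{sec:lower} proves the rest. The estimator starts from a rough private estimate and takes three steps of Fisher scoring, with truncation and noise. The last step receives nearly the whole privacy budget and uses optimal noise. Improving a preliminary estimate in this way goes back to Le Cam \cite{LeCam56}. Noisy Newton steps and iterated clipping appear in \cite{ABL23,BDKU20}. The new point is that all errors other than the last noise can be made negligible at second order, including their covariance with the much larger error of the MLE.

A \emph{truncation} is a decomposition $\psi_t=g_t+r_t$, depending on $n$, where $g_t=w_t\psi_t$ and $0\le w_t(x)\le1$. It comes with levels $a_t$, a constant $\kappa$ and a bounded sequence $\omega=\omega_n$, such that:
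\begin{itemize}
\item[(T1)] $c\le a_t\le m^{o(1)}$, the map $t\mapsto a_t$ is $m^{o(1)}$-Lipschitz, and $|g_t(x)|\le\kappa a_t$.
\item[(T2)] $r_t(x)$ is $C^4$ in $t$, with derivatives bounded by $m^{o(1)}H(x)^5$.
\item[(T3)] For each $\theta\in\Theta$ there is a set $B_\theta$ with
\[
P_\theta(B_\theta)\le C/m,\qquad\E_\theta\big[|\psi_\theta|^2\one_{B_\theta}\big]\le\omega a_\theta^2/m,
\]
such that for each $x\notin B_\theta$ we have $r_t(x)=0$ for all $t$ near $\theta$.
\end{itemize}
We construct truncations at the end of the section. The rough estimate uses the following statistic.

\begin{lemma}\label{lem:pilot}
There is a measurable $\phi:D\to\re^d$, for some $d$, with $|\phi|\le1$ and $|\E_t\phi-\E_u\phi|\ge c|t-u|$ for all $t,u\in\Omega$.
\end{lemma}

\begin{proof}
Fix $t_0$ and let $h=s_{t_0}\one\{|s_{t_0}|\le R\}$. For large $R$, the derivative $\E_{t_0}hs_{t_0}^\top$ of $t\mapsto\E_th$ at $t_0$ is nonsingular. So this map is bi-Lipschitz on a ball about $t_0$. Finitely many such balls handle all pairs with $|t-u|<\delta$, for some $\delta>0$. The remaining pairs form a compact set. By (R2), each has a neighborhood on which $|P_t(G)-P_u(G)|$ is bounded below for some event $G$. Take a finite subcover, stack all the chosen functions and indicators, and rescale.
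\end{proof}

Fix $\gamma\in(0,1/4]$ and put $\eps'=(1-3\gamma)\eps$. For each $t$, let $\nu_t$ be a centered law that is $\eps'$-private for a set containing all differences $g_t(x)-g_t(x')$. We take $\nu_t$ measurable in $t$, with second moment bounded in $t$.

\begin{algorithm}[h]
\caption{Private Fisher scoring on $x\in D^n$, with parameters $\eps$ and $\gamma$}
\begin{algorithmic}[1]
\STATE Draw $R_0\sim\Lap(2/(\gamma\eps))$ in $\re^d$. Let $\theta_0$ minimize $|\Pn\phi+R_0/n-\E_t\phi|$ over $t\in\Omega$.
\FOR{$j=1,2,3$}
\STATE Put $t=\theta_{j-1}$. Draw $R_j$ from $\Lap(2\kappa a_t/(\gamma\eps))$ if $j\le2$, and from $\nu_t$ if $j=3$.
\STATE Put $\theta_j=t+\Pn g_t-\E_tg_t+R_j/n$. If $j\le2$, project $\theta_j$ onto $\Omega$.
\ENDFOR
\STATE Output $T^*=\theta_3$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:privacy}
The estimator $T^*$ is $\eps$-differentially private.
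\end{lemma}

\begin{proof}
Changing one entry moves $n\Pn\phi$ by at most $2$. For a given $t$, it moves $n\Pn g_t$ by some $g_t(x)-g_t(x')$, which has norm at most $2\kappa a_t$. So each of the first three releases is $\gamma\eps$-differentially private, and the last is $\eps'$-differentially private. These parameters add up to $\eps$.
\end{proof}

\begin{lemma}\label{lem:accuracy}
Let $\sigma=a_\theta/(n\eps)$. Uniformly on $\Theta$, both $J_{T^*}(\theta)-J_\mle(\theta)$ and $\E_\theta|T^*-\mle|^2$ equal
\[
n^{-2}\E_\theta|R_3|^2+O(\sqrt\omega\,\sigma^2)+o(\sigma^2).
\]
Moreover, $|\E_\theta(T^*-\mle)|\le(\sqrt\omega+o(1))\sigma$.
\end{lemma}

\begin{proof}
By (T1) and $m=O(n)$,
\begin{equation}\label{eq:scales}
c/n\le\sigma=o(n^{-1/2}),\qquad\sqrt n\,\sigma^2\ge\frac c{m\sqrt n}\ge c'n^{-3/2}.
\end{equation}
Since $\E_t\psi_t=0$, the update before noise is $\Phi(t)-e(t)$, where $e(t)=\Pn r_t-\E_tr_t$.

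\emph{The truncation error.} For $0\le j\le3$, write $\partial^je(\theta)=Z_j+c_j$, where $Z_j=(\Pn-P_\theta)\partial^jr_\theta$ and $c_j$ is deterministic. The functions $\partial^jr_\theta$ vanish off $B_\theta$. So (T2), (T3) and H\"older's inequality give
\[
\partial^jr_\theta(X_1)=o_*(1),\qquad Z_j=o_*(n^{-1/2}),\qquad|c_j|\le m^{-1+o(1)} .
\]
Further, $c_0=0$ and $c_1=-\E_\theta r_\theta s_\theta^\top$. Since $|r_\theta|\le|\psi_\theta|\one_{B_\theta}$ and $|s_\theta|\le C|\psi_\theta|$, (T3) also gives
\begin{equation}\label{eq:small}
\|Z_0\|_2^2\le\omega\sigma^2,\qquad|\E\ip{Z_0}{\bar\psi}|\le\omega\sigma^2,\qquad|c_1|\le C\omega n\sigma^2 .
\end{equation}

Let $t\in\Omega$ be any random point with $t-\theta=O_*(n^{-1/2})$, and expand $e$ about $\theta$ to third order. The quadratic term is $o_*(n^{-3/2})+O_*(m^{-1+o(1)}/n)$. The cubic term is $o_*(n^{-3/2})$. By (T2), the remainder is $O_*(m^{o(1)}n^{-2})$. In view of \eqref{eq:scales},
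\begin{equation}\label{eq:e}
e(t)=Z_0+(Z_1+c_1)(t-\theta)+o_*(\sqrt n\,\sigma^2)=Z_0+o_*(\sigma).
\end{equation}
In particular, $e(t)=o_*(n^{-1/2})$.

\emph{The iterates.} Put $d_j=\theta_j-\mle$. By Lemma~\ref{lem:pilot}, $c|\theta_0-\theta|\le2|(\Pn-P_\theta)\phi+R_0/n|$, so $d_0=O_*(n^{-1/2})$. Suppose that $d_{j-1}=O_*(n^{-1/2})$. By \eqref{eq:scoring}, before projection we have $d_j=R_j/n+u_j$, where
\begin{equation}\label{eq:u}
u_j=Ad_{j-1}+O_*(1)|d_{j-1}|^2-e(\theta_{j-1})+O_*(n^{-2}).
\end{equation}
For $j\le2$, (T1) gives $R_j/n=O_*(\sigma)$, and so $d_j=o_*(n^{-1/2})$. The projection therefore acts with probability $O(n^{-q})$ for every $q$, and we absorb its effect in the last term of \eqref{eq:u}. Substituting $d_1,d_2=o_*(n^{-1/2})$ into \eqref{eq:u} gives $u_j=-Z_0+o_*(\sigma)$ for $j=2,3$. Thus
\begin{equation}\label{eq:norms}
\|u_2\|_2,\ \|u_3\|_2\le(\sqrt\omega+o(1))\sigma,\qquad\|d_2\|_2=O(\sigma).
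\end{equation}

Now $u_3$ is a function of $(X,\theta_2)$, and $R_3$ is centered given $(X,\theta_2)$. This proves the claims about $\E|T^*-\mle|^2$ and the bias. With $\xi=\mle-\theta$, it also gives
\[
J_{T^*}(\theta)-J_\mle(\theta)=\E|T^*-\mle|^2+2\E\ip{u_3}\xi .
\]

\emph{The covariance.} Since $\xi$ is much larger than $\sigma$, \eqref{eq:norms} is not enough to bound the last term. We expand $u_3$ by \eqref{eq:u} and \eqref{eq:e} and treat the pieces in turn, using $\xi=\bar\psi+O_*(1/n)$ and $1/n=O(\sigma)$.
\begin{itemize}
\item The noise $R_2$ is centered given $X$. So $\E\ip{Ad_2}\xi=\E\ip{Au_2}\xi=O(\|u_2\|_2/n)$, which is $O(\sqrt\omega\,\sigma^2)+o(\sigma^2)$.
\item The term $O_*(1)|d_2|^2$ contributes at most $\|d_2\|_2\cdot\big\|O_*(1)|d_2||\xi|\big\|_2=o(\sigma/n)$.
\item By \eqref{eq:small}, $Z_0$ contributes at most $\omega\sigma^2+O(\sqrt\omega\,\sigma/n)$, and $c_1(\theta_2-\theta)$ contributes $O(\omega\sigma^2)$.
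\item Write $Z_1(\theta_2-\theta)=Z_1d_2+Z_1\xi$. The first part contributes $o(\sigma/n)$. The second contributes $\E\ip{Z_1\bar\psi}{\bar\psi}+o(n^{-2})$. In a product of three centered averages, only the terms with three equal indices have nonzero mean. So
\[
\E\ip{Z_1\bar\psi}{\bar\psi}=n^{-2}\E_\theta\ip{(\partial r_\theta-\E_\theta\partial r_\theta)\psi_\theta}{\psi_\theta}=o(n^{-2}).
\]
\item The remainders are $o_*(\sqrt n\,\sigma^2)$ and contribute $o(\sigma^2)$.
\end{itemize}
Since $\omega$ is bounded, the total is $O(\sqrt\omega\,\sigma^2)+o(\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Fix $\eta\in(0,1)$ and take $a_t=a$. Applying (L1) at a nonzero point of $S_t$, together with Markov's inequality, gives $a=m^{o(1)}$.

Suppose first that $a\equiv1$. By (L2), $\psi_t\in S_t$ almost surely. The measures $P_t$ are equivalent and both $\psi_t$ and $S_t$ are continuous in $t$. So $D_0=\{x:\psi_t(x)\in S_t\text{ for all }t\}$ has full measure. Replace every record outside $D_0$ by a fixed element of $D_0$. This affects neither privacy nor risk, and we may then take $w_t\equiv1$ and $B_\theta=\emptyset$.

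In the star-shaped case, choose a smooth, compactly supported $\chi:\re^p\times\re^p\to[0,1]$ such that, for $t\in\Omega$,
\[
\chi(t,y)=1\ \text{ if }\dist(y,S_t)\le\eta,\qquad\chi(t,y)=0\ \text{ if }\dist(y,S_t)\ge2\eta .
\]
This is possible because the two sets are closed and disjoint and the first is compact. Put $w_t=\chi(t,\psi_t/a)$ and $B_\theta=\{\dist(\psi_\theta/a,S_\theta)\ge\eta\}$. The chain rule gives (T2), and (L2) gives (T3).

In both cases we have a truncation with $\omega\to0$, and $g_t$ takes values in $aS_t^{2\eta}$. Choose a measurable map $t\mapsto t^*$ with finite range such that $K_t$ and $K_{t^*}$ are within Hausdorff distance $\eta$. All differences of $g_t$ lie in $aK_{t^*}^{5\eta}$. Let $\nu_t$ attain $V_{\eps'}(aK_{t^*}^{5\eta})$. This law is centered, since translation preserves privacy. Then
\[
\E_\theta|R_3|^2=(a/\eps')^2\,\E_\theta\,v\big(\eps',K_{\theta_2^*}^{5\eta}\big).
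\]

By Lemma~\ref{lem:noise}, $v$ is bounded and uniformly continuous on the relevant range, and $v(\eps,K_\theta)\ge c$. In particular $\Pi_n(\theta)\asymp\sigma^2$. Also $\theta_2\to\theta$ in probability, uniformly. So $n^{-2}\E_\theta|R_3|^2/\Pi_n(\theta)$ is within $\zeta(\gamma,\eta)+o(1)$ of $1$, where $\zeta(\gamma,\eta)\to0$ as $\gamma,\eta\to0$. Apply Lemmas~\ref{lem:privacy} and~\ref{lem:accuracy}, and let $\gamma$ and $\eta$ tend to zero sufficiently slowly with $n$. This proves (a), and also that
\begin{equation}\label{eq:close}
\E_\theta|T^*-\mle|^2=(1+o(1))\,\Pi_n(\theta)
\end{equation}
uniformly on $\Theta$.
\end{proof}

\begin{proof}[Proof of the first claim of Theorem~\ref{thm:order}]
We first show that $M_t$ is Lipschitz. Let $Y=\max_{i\le m}|\psi_t(X_i)|^2$ and consider $\E_uY$ as a function of $(t,u)$. Its Lipschitz constant in $t$ is at most $C\E_u\max_iH(X_i)^2=m^{o(1)}$. Let $Y_{-i}$ be the maximum with the $i$th term omitted. The gradient in $u$ is
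\[
\sum_{i\le m}\E_u\big[Ys_u(X_i)\big]=\E_u\sum_{i\le m}(Y-Y_{-i})s_u(X_i).
\]
At most one summand on the right is nonzero, so the gradient has norm at most $C\E_u\max_iH(X_i)^3=m^{o(1)}$. Since $M_t\ge c$, it follows that $M_t$ is $L$-Lipschitz with $1\le L=m^{o(1)}$.

Extend $M_t$ to $\re^p$ by projecting onto $\Omega$, mollify at radius $c/(3L)$, and multiply by $3/2$. This gives a smooth function $a_t\in[M_t,2M_t]$ whose first four derivatives are $m^{o(1)}$. Let $w_t=\chi(\psi_t/a_t)$, where $\chi$ is a smooth cutoff equal to $1$ on $3\ball$ and to $0$ off $4\ball$. Then (T1) and (T2) hold, with $\kappa=4$.

Take $B_\theta=\{|\psi_\theta|>2M_\theta\}$. By Markov's inequality, with probability at least $3/4$ none of $X_1,\dots,X_m$ lies in $B_\theta$. Summing over the disjoint events that only $X_i$ lies in $B_\theta$ gives
\[
M_\theta^2\ge\tfrac34\,m\E_\theta\big[|\psi_\theta|^2\one_{B_\theta}\big]\ge3mM_\theta^2P_\theta(B_\theta).
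\]
So (T3) holds with $\omega=4/3$. Run Algorithm~1 with $\gamma=1/4$ and $\nu_t=\Lap(8a_t/\eps')$. By Lemma~\ref{lem:accuracy},
\begin{equation}\label{eq:close2}
|J_{T^*}(\theta)-J_\mle(\theta)|+\E_\theta|T^*-\mle|^2\le CM_\theta^2/(n\eps)^2 ,
\end{equation}
which proves the claim.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The excess Bayes risk of an estimator is its mean squared distance from the posterior mean. This identity is also the starting point of \cite{CDMM26}. We show that the posterior mean is essentially a deterministic shift of the MLE. It then suffices to bound $\Var_\theta(T-\mle)$ from below at each $\theta$.

Expansions like the next one are classical \cite{Ghosh94}. We prove the version we need.

\begin{lemma}\label{lem:bayes}
Let $\theta$ be drawn from a smooth prior $\pi$, and let $\mu=\E[\theta\mid X]$. There is $\beta\in L^2(\pi)$ such that $\|n(\mu-\mle)-\beta(\theta)\|_2\to0$ under the joint law of $(\theta,X)$.
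\end{lemma}

\begin{proof}
Put $\Delta=\theta-\mle$, $\hat I=I(\mle)$, $\lambda=\nabla\ln\pi(\theta)$ and $Q(t)=\E_t\partial^2s_t$. The posterior density is $C^1$ with compact support, so integration by parts gives
\begin{equation}\label{eq:parts}
\E[n\Pn s_\theta+\lambda\mid X]=0,\qquad\E[(n\Pn s_\theta+\lambda)\Delta^\top\mid X]=-\mathrm{Id}.
\end{equation}
The matrix $\Xi=\Pn\partial s_\mle+\hat I$ is a function of $X$, and it is $O_*(n^{-1/2})$. Expanding about $\mle$ gives
\begin{equation}\label{eq:score}
n\Pn s_\theta=-n\hat I\Delta+n\Xi\Delta+\tfrac n2Q(\mle)[\Delta\Delta^\top]+O_*(n^{-1/2})=-n\hat I\Delta+O_*(1).
\end{equation}
Our $O_*$ bounds are uniform in $\theta$, and $\lambda\in L^2(\pi)$. Hence $\lambda\Delta^\top$ and $\Xi\hat I^{-1}\lambda$ tend to $0$ in $L^2$.

Insert the short form of \eqref{eq:score} into \eqref{eq:parts}. The second identity gives $n\E[\Delta\Delta^\top\mid X]-\hat I^{-1}\to0$ in $L^2$. The first gives $n\E[\Delta\mid X]=\E[\hat I^{-1}\lambda\mid X]+O_*(1)$, so $n\Xi\E[\Delta\mid X]\to0$ in $L^2$. Now insert the long form into the first identity. Up to an error that vanishes in $L^2$,
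\[
n(\mu-\mle)=\hat I^{-1}\Big(\E[\lambda\mid X]+\tfrac12Q(\mle)[\hat I^{-1}]\Big).
\]
Finally, $\|\E[\lambda\mid X]-\lambda\|_2\le\|h(\mle)-\lambda\|_2\to\|h-\nabla\ln\pi\|_{L^2(\pi)}$ for every bounded continuous $h$. The limit can be made arbitrarily small. So the lemma holds with $\beta=I^{-1}(\nabla\ln\pi+\frac12Q[I^{-1}])$.
\end{proof}

Next we record how the MLE reacts to a change in the data. Let $X$ and $X'$ agree outside an index set $\mathcal J$, and suppose that their MLEs $\mle$ and $\mle'$ are interior. Put $W=n(\mle-\mle')$, and let $\Phi$ and $\Pn$ refer to $X$. The likelihood equations give
\[
W=n\big(\Phi(\mle)-\Phi(\mle')\big)+\sum_{i\in\mathcal J}\big(\psi_{\mle'}(X_i)-\psi_{\mle'}(X_i')\big).
\]
By the mean value theorem,
\begin{equation}\label{eq:perturb}
\Big|W-\sum_{i\in\mathcal J}\big(\psi_\theta(X_i)-\psi_\theta(X_i')\big)\Big|\le\Gamma\Big(|W|+\sum_{i\in\mathcal J}\big(H(X_i)+H(X_i')\big)\Big),
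\end{equation}
where $\Gamma=|\Phi'(\theta)|+C(\Pn H)(|\mle-\theta|+|\mle'-\theta|)$.

The following lemma is the source of the exact constant. About $1/\eps$ records with extreme influence can be planted in the sample without visibly changing its law. They move the MLE by a known amount, and a private estimator cannot fully follow.

\begin{lemma}\label{lem:plant}
Suppose that the model has limit sets. For every $\theta\in\Theta$ and every sequence of $\eps$-differentially private estimators $T$,
\[
\Var_\theta(T-\mle)\ge(1-o(1))\,\Pi_n(\theta).
\]
\end{lemma}

\begin{proof}
Suppose that the ratio of the variance to $\Pi_n(\theta)$ stays below some constant less than $1$ along a subsequence. Let $b_n=\E_\theta(T-\mle)$ and
\[
U(x)=\frac{n\eps}a\big(T(x)-\mle(x)-b_n\big).
\]
Under $P_\theta^n$, the variables $U$ have bounded second moments. Pass to a further subsequence along which $\eps\to\tau$ and $U$ converges in law to some $\nu$. We will show that $\nu\in\cN(\tau,K_\theta)$. Then $\liminf\E|U|^2\ge v(\tau,K_\theta)=\lim\eps^2V_\eps(K_\theta)$ by Lemma~\ref{lem:noise}, which is a contradiction.

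If $\tau>0$, let $\alpha=\tau$ and $k=1$. If $\tau=0$, fix any $\alpha>0$ and let $k=\lceil\alpha/\eps\rceil$. In both cases $k\eps\to\alpha$. Fix $y,y'\in S_\theta$ and put
\[
G=\{|\psi_\theta/a-y|<\eta_n\},\qquad G'=\{|\psi_\theta/a-y'|<\eta_n\}.
\]
By (L1), we can let $\eta_n\to0$ so slowly that $p_n=\min(P_\theta(G),P_\theta(G'))$ satisfies $mp_n\to\infty$. Then $k^2/(np_n)\to0$.

Choose a uniformly random set $\mathcal J$ of $k$ indices. Off $\mathcal J$, let $X_i=X_i'$ be i.i.d.\ from $P_\theta$. On $\mathcal J$, draw the $X_i$ from $P_\theta(\cdot\mid G)$ and the $X_i'$ from $P_\theta(\cdot\mid G')$, all independently. The density of $X$ with respect to $P_\theta^n$ is the average over $\mathcal J$ of $\prod_{i\in\mathcal J}\one_G(x_i)/P_\theta(G)$. Let $N$ be the size of the intersection of two independent copies of $\mathcal J$. The second moment of the density is
\[
\E P_\theta(G)^{-N}\le\sum_{j=0}^kp_n^{-j}\E\binom Nj\le\sum_{j=0}^k\binom kj\Big(\frac k{np_n}\Big)^j\le e^{k^2/(np_n)}\to1 .
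\]
So the law of $X$ is within $o(1)$ of $P_\theta^n$ in total variation. The same holds for $X'$. Consequently $U(X)$ and $U(X')$ both converge in law to $\nu$, both MLEs are interior with probability tending to one, and $\Gamma=O_P(n^{-1/2})$.

By Cauchy--Schwarz, $\E\sum_{\mathcal J}(H(X_i)+H(X_i'))\le Ck/\sqrt{p_n}=o(\sqrt n)$. By construction,
\[
\frac\eps a\sum_{i\in\mathcal J}\big(\psi_\theta(X_i)-\psi_\theta(X_i')\big)\to\alpha(y-y').
\]
Since $\eps/a$ is bounded, \eqref{eq:perturb} gives $\eps W/a\to\alpha(y-y')$ in probability.

Let $h\ge0$ be bounded and Lipschitz. Condition on $(X,X')$, which differ in at most $k$ entries, and apply privacy:
\[
\E h(U(X))\le e^{k\eps}\E h\Big(\frac{n\eps}a\big(T(X')-\mle(X)-b_n\big)\Big)=e^{k\eps}\E h\big(U(X')-\eps W/a\big).
\]
In the limit, $\int h\,d\nu\le e^\alpha\int h(u-\alpha(y-y'))\,d\nu(u)$. As $h$, $y$ and $y'$ were arbitrary, $\nu\in\cN(\alpha,K_\theta)$. Hence $\nu\in\cN(\tau,K_\theta)$.
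\end{proof}

Without limit sets, $M_\theta$ may be determined by values too rare to plant. In that case we look at the average effect of a single record, in the spirit of the tracing arguments of \cite{CWZ21}.

\begin{lemma}\label{lem:order}
In every regular model, uniformly over $\theta\in\Theta$ and $\eps$-differentially private $T$,
\[
\Var_\theta(T-\mle)\ge(1-o(1))\frac{M_\theta^2}{n^2(e^\eps-1+\eps)^2}.
\]
\end{lemma}

\begin{proof}
We may assume that the variance is finite. Let $b_n=\E_\theta(T-\mle)$, $U=n(T-\mle-b_n)$ and $\varsigma=\|U\|_2$. The variables $\E[U\mid X_i]$ are the projections of $U$ onto mutually orthogonal subspaces. So some $i$ has $\|\E[U\mid X_i]\|_2\le\varsigma/\sqrt n$. Let $X^x$ be the sample with $X_i$ replaced by $x$. Then $\E[U\mid X_i=x]=h_1(x)-h_2(x)$, where
\[
h_1(x)=n\E[T(X^x)-T(X)],\qquad h_2(x)=n\E[\mle(X^x)-\mle(X)].
\]

Given $X$, the law of $T(X^x)$ has a density in $[e^{-\eps},e^\eps]$ with respect to that of $T(X)$. Subtracting $\mle(X)+b_n$ from both outputs gives $|h_1(x)|\le(e^\eps-1)\E|U|\le(e^\eps-1)\varsigma$ for every $x$.

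For $h_2$, apply \eqref{eq:perturb} to $X$ and $X'=X^Y$, where $Y\sim P_\theta$ is independent. The event that an MLE is not interior has probability $O(n^{-q})$ for every $q$ and can be ignored. We have $\Gamma=O_*(n^{-1/2})$ and $W=O_*(\sqrt n)$, so \eqref{eq:perturb} gives $W=O_*(1)$. Applying it again gives $W=\psi_\theta(X_i)-\psi_\theta(Y)+O_*(n^{-1/2})$. Conditioning on $Y$ yields $h_2(Y)=\psi_\theta(Y)+O_*(n^{-1/2})$.

Write $\psi_\theta=h_1-(h_1-h_2)+(\psi_\theta-h_2)$, and take the $L^2$ norm of the maximum over $m$ independent points. We bound the three terms by their $L^\infty$, $L^2$ and $L^4$ norms respectively:
\begin{equation}\label{eq:three}
M_\theta\le(e^\eps-1)\varsigma+\sqrt{m/n}\,\varsigma+O(m^{1/4}n^{-1/2}).
\end{equation}
The last term is $o(1)$, while $M_\theta\ge c$ and $\sqrt{m/n}\sim\eps$.
\end{proof}

\begin{proof}[Proof of the remaining claims of Theorems~\ref{thm:exact} and~\ref{thm:order}]
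Norms now refer to the joint law of $\theta\sim\pi$, the data and the estimator's randomness. Let $T$ be private, with finite Bayes risk. Its excess Bayes risk is $\|T-\mu\|_2^2$. Put $b(\theta)=\E_\theta(T-\mle)$ and $\mathcal V=\int\Var_\theta(T-\mle)\,d\pi$. By Lemma~\ref{lem:bayes},
\begin{equation}\label{eq:pyth}
\|T-\mu\|_2=\big(\mathcal V+\|b-\beta/n\|_2^2\big)^{1/2}+o(1/n),
\end{equation}
with an error bound that does not depend on $T$.

For Theorem~\ref{thm:order}, recall that $M_\theta/(n\eps)\ge c/n$. The lower bound on $\Gap_n(\pi)$ follows from \eqref{eq:pyth} and Lemma~\ref{lem:order}. The upper bound follows from \eqref{eq:close2} and $\|\mle-\mu\|_2=O(1/n)$.

For Theorem~\ref{thm:exact}, let $\bar\Pi=\int\Pi_n\,d\pi$, so that $\bar\Pi\ge c/n^2$. The ratio $\Pi_n(\theta)/\bar\Pi$ is bounded. Apply Lemma~\ref{lem:plant} and dominated convergence to $(\Pi_n(\theta)-\Var_\theta(T-\mle))_+/\bar\Pi$. This gives $\mathcal V\ge(1-o(1))\bar\Pi$, and \eqref{eq:pyth} gives the lower bound in (c).

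For the upper bound in (c), let $\beta_0$ be bounded and Lipschitz. The estimator $T^*+\beta_0(T^*)/n$ is private. By \eqref{eq:close} and Lemma~\ref{lem:bayes}, its $L^2$ distance from $\mu$ is at most
\[
(1+o(1))\bar\Pi^{1/2}+\|\beta_0-\beta\|_2/n .
\]
Since $\|\beta_0-\beta\|_2$ can be made arbitrarily small, (c) follows.

For (b), Lemma~\ref{lem:bayes} gives
\[
\int(J_T-J_\mle)\,d\pi=\|T-\mu\|_2^2-\|\beta\|_2^2/n^2+o(n^{-2}).
\]
If $a/\eps\to\infty$, then $n^{-2}=o(\bar\Pi)$ and the claim follows from (c). If instead $\|b\|_2^2=o(\bar\Pi)$, then \eqref{eq:pyth} gives $\|T-\mu\|_2\ge(\bar\Pi+\|\beta\|_2^2/n^2)^{1/2}-o(\bar\Pi^{1/2})$. Squaring completes the proof.
\end{proof}

\begin{remark}
The assumption $n\eps^2\to\infty$ cannot be weakened. Neither \eqref{eq:three} nor \eqref{eq:pyth} uses it. If $n\eps^2$ is bounded, they give $\int(J_T-J_\mle)\,d\pi\ge c/n$ for large $n$. So no private estimator is then asymptotically efficient uniformly on $\Theta$.
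\end{remark}

\begin{remark}
Theorem~\ref{thm:exact} is unchanged for $(\eps,\delta)$-differential privacy, which allows an additive $\delta$ in the definition, as long as $\delta=o(\eps)$. The lower bounds of that theorem use privacy only in the last display in the proof of Lemma~\ref{lem:plant}. That display acquires an extra term $ke^{k\eps}\delta\sup h$, which tends to zero.
\end{remark}

\end{document}
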